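# A Special Complementarity Function beyond the Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Karush-Kuhn-Tucker (KKT) systems over the nonnegative orthant, Behling, Fischer, Schönefeld, and Strasdat proved local superlinear convergence of a constrained Levenberg-Marquardt method for the Fischer-Burmeister reformulation. They assume only an isolated primal solution and a local error bound. We ask for which cones these two assumptions suffice. We consider the symmetric cones representable by real symmetric matrices, which include all products of semidefinite and second-order cones. Among them, the assumptions guarantee superlinear convergence for every choice of generalized Jacobians exactly if the cone is polyhedral or a single Lorentz cone. In one example, convergence is only linear from an open set of starting points, whatever the choice. Nevertheless, on all these cones the two assumptions give local Q-quadratic convergence if the multiplier is unique or lies in the relative interior of the multiplier set. They give it at every multiplier if the derivative is taken at a nearby strictly complementary pair.

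**Keywords.** Conic Karush-Kuhn-Tucker system; Fischer-Burmeister function; nonunique multipliers; degenerate solution; constrained Levenberg-Marquardt method

## 1. Introduction

We study the conic KKT system

$$\mathcal L(x,u):=F(x)+g'(x)^\top u=0,\qquad g(x)+s=0,\qquad s,u\in K,\quad\langle s,u\rangle=0.\tag{1}$$

Here, $\mathbb V$ is a linear space of real symmetric $m\times m$ matrices that contains the identity $I$ and the square of each of its elements. The cone $K$ consists of the positive semidefinite matrices in $\mathbb V$. The maps $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb V$ are always assumed to have locally Lipschitz continuous derivatives $F'$ and $g''$. We write $\mathcal Z$ for the set of solutions $z=(x,s,u)$. A solution is *degenerate* if $s+u$ is singular. For $F=\nabla f$, system (1) belongs to the problem of minimizing $f(x)$ subject to $-g(x)\in K$.

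The diagonal matrices give the orthant, and the space $\mathbb S^m$ of all symmetric matrices gives the semidefinite cone. If $\mathbb V$ is spanned by $I$ and anticommuting symmetric involutions $J_1,\dots,J_l$ with $l\ge2$, then $tI+\sum w_iJ_i$ has the eigenvalues $t\pm\|w\|$, each of multiplicity $m/2$. In this case, $K$ is a *Lorentz cone*. Products of cones correspond to block diagonal matrices.

The matrix Fischer-Burmeister function [16],

$$\Phi(s,u):=s+u-(s^2+u^2)^{1/2},$$

vanishes exactly at the complementary pairs in $K\times K$. Hence, (1) is equivalent to

$$T(z):=\big(\mathcal L(x,u),\,g(x)+s,\,\Phi(s,u)\big)=0,\qquad z\in\Omega:=\mathbb R^n\times K\times K.\tag{2}$$

We fix a solution $z^*=(x^*,s^*,u^*)$ and put $\mathcal U:=\{u\mid(x^*,s^*,u)\in\mathcal Z\}$.

For the orthant, Behling, Fischer, Schönefeld, and Strasdat [2] solve (2) by a Levenberg-Marquardt method that permits long multiplier steps. They obtain the order $3/2$ if $x^*$ is isolated and a local error bound holds. Fischer and Strasdat [10] obtain the R-order $4/3$ for more general complementarity systems under an index error bound. On the orthant, one could instead use a piecewise smooth reformulation [6]. On nonpolyhedral cones, the theory is more restrictive:

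- At a local minimizer of a semidefinite program satisfying Robinson's constraint qualification, nonsingularity of all generalized Jacobians of the Fischer-Burmeister system amounts to constraint nondegeneracy and the strong second-order sufficient condition [3].
- With an eigenvalue correction, it is enough that one particular generalized Jacobian of the natural residual is nonsingular [9].
- The recent stratified Gauss-Newton method [1] converges quadratically under the second-order sufficient condition (SOSC) and the strict Robinson constraint qualification (SRCQ), given a suitable threshold. These conditions force a unique multiplier.
- Nonisolated solutions are treated in [12] if the residual is smooth near the solution, or along a manifold onto which the iterates are projected.

The method of [2] needs no piecewise smoothness and can be written down for any $K$. So we ask: *for which cones do the two assumptions of [2] make it superlinearly convergent?*

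The proof in [2] uses the orthant twice. It bounds $\Phi$ by a multiple of each of its linearizations, and it rounds small components of a multiplier to zero without leaving $\mathcal U$. Both steps fail for matrices. The first failure turns out to be harmless, whereas the second is not. Under the two assumptions of [2], we prove the following.

1. For every $K$, the unchanged method converges locally Q-quadratically if $u^*$ lies in the relative interior $\operatorname{ri}\mathcal U$, in particular if $u^*$ is unique (Theorem 4.4).
2. Local superlinear convergence holds for all data, all multipliers, and all choices of generalized Jacobians if and only if $K$ is polyhedral or a Lorentz cone (Corollary 5.3). There is a problem for which no choice helps (Theorem 5.4).
3. If $\Phi$ is differentiated at a nearby strictly complementary pair, local Q-quadratic convergence holds for every $K$ and every multiplier (Theorem 4.4).

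The first and third results cover SOSC together with SRCQ. They also allow solutions that are degenerate and nonisolated at once, and they require no second-order sufficient condition or constraint qualification. We know of no earlier Newton-type method with this guarantee on nonpolyhedral cones. The subproblems are strongly convex conic quadratic programs, and thus more expensive than the linear systems in [1,9,12].

Section 2 defines the subproblems, and Section 3 provides the assumptions and three lemmas on $\Phi$. Fast convergence is proved in Section 4, and slow convergence in Section 5.

We use Euclidean and Frobenius norms, and $\|\cdot\|_2$ is the spectral norm. The closed ball around $z$ with radius $\delta$ is $B(z,\delta)$, and $\operatorname{eig}_j$ is the $j$-th largest eigenvalue. We write $a\circ b:=(ab+ba)/2$. The space $\mathbb V$ is closed under this product, under $(a,b)\mapsto aba$, and under spectral functions. By $q$ we denote the largest number of distinct eigenvalues of an element of $\mathbb V$.

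## 2. The Levenberg-Marquardt subproblem

If $c:=(s^2+u^2)^{1/2}$ is positive definite, then $\Phi$ is differentiable at $(s,u)$. Differentiating $c^2=s^2+u^2$ gives

$$\Phi'(s,u)[a,b]=a+b-y,\qquad\text{where}\quad c\circ y=s\circ a+u\circ b.\tag{3}$$

For arbitrary $(s,u)$, the generalized Jacobian $\partial\Phi(s,u)$ is the convex hull of the limits of such derivatives at points tending to $(s,u)$. By (3), each $V\in\partial\Phi(s,u)$ satisfies $V[s,u]=\Phi(s,u)$.

Let $z\in\Omega\setminus\mathcal Z$ and $r:=\|T(z)\|$. For a linear map $V$ and $\Delta=(\Delta_x,\Delta_s,\Delta_u)$, define

$$R(\Delta):=\begin{pmatrix}\mathcal L(x,u)+\mathcal L'(x,u)(\Delta_x,\Delta_u)\\ g(x)+s+g'(x)\Delta_x+\Delta_s\\ V[s+\Delta_s,u+\Delta_u]\end{pmatrix}.$$

The subproblem is

$$\Psi(\Delta):=\|R(\Delta)\|^2+r\|(\Delta_x,\Delta_s)\|^2+r^2\|\Delta_u\|^2\to\min\quad\text{s.t.}\quad z+\Delta\in\Omega.\tag{4}$$

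It has a unique solution $\Delta(z)$. We consider two rules for $V$.

**Rule A.** Take any $V\in\partial\Phi(s,u)$.

**Rule B.** Let $P$ be the spectral projector of $s$ for the eigenvalues not exceeding $\sqrt r$. Take $V:=\Phi'(\tilde s,\tilde u)$ with

$$\tilde s:=s-Ps,\qquad\tilde u:=P(u+rI)P.\tag{5}$$

On the orthant, Rule A gives exactly the subproblem of [2]. The pair (5) is complementary with $\tilde s+\tilde u\succ0$, so the derivative in Rule B exists. The threshold $\sqrt r$ comes from the identification technique of [7]. Related eigenvalue corrections appear in [1,9].

## 3. Preliminaries

### 3.1. Assumptions

The first two assumptions are those of [2].

**Assumption 1.** *All $(x,s,u)\in\mathcal Z$ sufficiently close to $z^*$ have $x=x^*$.*

**Assumption 2.** *There is $\omega>0$ with $\omega\operatorname{dist}[z,\mathcal Z]\le\|T(z)\|$ for all $z\in\Omega$ sufficiently close to $z^*$.*

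For their relation to noncritical multipliers, see [14]. By [4,5], SOSC and SRCQ imply both assumptions, with $\mathcal U=\{u^*\}$.

We abbreviate $d:=\operatorname{dist}[z,\mathcal Z]$. Under Assumptions 1 and 2, a solution nearest to a point $z\in\Omega$ close to $z^*$ has the form $(x^*,s^*,u^\perp)$. Since $T$ is locally Lipschitz continuous, we have

$$\|(x,s)-(x^*,s^*)\|\le d,\qquad\|u-u^\perp\|\le d,\qquad\omega d\le r=O(d).\tag{6}$$

The next assumption is a matrix counterpart of the rounding lemma [2, Lemma 3.3]. We need it only for Rule A with $u^*\notin\operatorname{ri}\mathcal U$. Let $\mathcal U_j:=\{v\in\mathcal U\mid\operatorname{rank}v\le j\}$.

**Assumption 3.** *There is $C>0$ such that all $u\in\mathcal U$ sufficiently close to $u^*$ satisfy*

$$\operatorname{dist}[u,\mathcal U_j]\le C\operatorname{eig}_{j+1}(u)\qquad\text{for }\operatorname{rank}u^*\le j<m.$$

**Proposition 3.1.** *Assumption 3 holds if the elements of $\mathcal U$ commute, or if $K$ is a Lorentz cone.*

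*Proof.* The set $\mathcal U$ is the intersection of $K$ with an affine space. If its elements commute, we may assume that they are diagonal, so that $\mathcal U$ is a polyhedron. For $u$ near $u^*$, the $m-j$ smallest diagonal entries of $u$ occupy positions at which $u^*$ vanishes. Hoffman's error bound for the nonempty face of $\mathcal U$ on which these entries vanish gives the claim.

Let $K$ be a Lorentz cone. If $\mathcal U$ contains no positive definite matrix, it lies in a ray, and the first case applies. Otherwise, take $\hat u\in\mathcal U$ with $\hat u\succ0$.

If $j<m/2$, then $u^*=0$ and $\operatorname{dist}[u,\mathcal U_j]\le\|u\|\le\sqrt m\operatorname{eig}_{j+1}(u)$. If $j\ge m/2$, let $p$ be a unit eigenvector for $\operatorname{eig}_m(u)$. Since $u^*$ is singular, $p^\top u^*p\le2\|u-u^*\|$. Thus, $p^\top(\hat u-u^*)p\ge\operatorname{eig}_m(\hat u)/2$ for $u$ near $u^*$. The first $t\ge0$ for which $u-t(\hat u-u^*)$ is singular is therefore at most $2\operatorname{eig}_m(u)/\operatorname{eig}_m(\hat u)$. The resulting matrix belongs to $\mathcal U_j$. □

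### 3.2. Basic assertions

Let $P$ be an orthogonal projector that commutes with a matrix $c\succeq\frac\tau2(I-P)$, where $\tau>0$. In a common eigenbasis, $(c\circ E)_{ij}=(c_i+c_j)E_{ij}/2$. Hence,

$$\|E-PEP\|\le\frac4\tau\|c\circ E\|\qquad\text{for all }E\in\mathbb S^m.\tag{7}$$

Moreover, with $c=(s^2+u^2)^{1/2}$ and $\phi:=\Phi(s,u)$, squaring $s+u=c+\phi$ yields

$$s\circ u=c\circ\phi+\tfrac12\phi^2.\tag{8}$$

**Lemma 3.2.** *Let $s,u\in\mathbb V$ and $V\in\partial\Phi(s,u)$. The following holds for all $a,b\in\mathbb V$.*

(a) *$\|V[a,b]\|\le\sqrt8\,\|(a,b)\|$, and $\Phi$ is Lipschitz continuous with constant $\sqrt8$.*

(b) *With $\delta_s:=a-s$ and $\delta_u:=b-u$,*

$$a\circ b=c\circ V[a,b]+\tfrac12\phi^2+\phi\circ(\delta_s+\delta_u)+\delta_s\circ\delta_u.$$

(c) *There are symmetric matrices $\alpha,\beta,Q$, depending only on $V$, with*

$$\operatorname{tr}V[a,b]=\langle\alpha,a\rangle+\langle\beta,b\rangle,\qquad2\alpha\succeq I-Q\succeq0,\qquad2\beta\succeq Q\succeq0.$$

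*Proof.* The assertions on $V$ pass to limits and convex combinations, so let $c\succ0$. The matrices $A:=c^{-1}s$ and $B:=c^{-1}u$ satisfy $AA^\top+BB^\top=I$. Thus, $X:=Aa+Bb$ has $\|X\|\le\|(a,b)\|$. In an eigenbasis of $c$, the matrix $y$ in (3) has the entries

$$y_{ij}=\frac{c_iX_{ij}+c_jX_{ji}}{c_i+c_j}.\tag{9}$$

Hence, $\|y\|\le\sqrt2\|X\|$, which gives the bound in (a). On a segment starting at a point with $c\succ0$, the polynomial $\det(s^2+u^2)$ has finitely many zeros. The Lipschitz estimate follows by integration and continuity.

By (3), $c-s=u-\phi$, and $c-u=s-\phi$, we have

$$c\circ V[a,b]=c\circ\phi+u\circ\delta_s+s\circ\delta_u-\phi\circ(\delta_s+\delta_u).$$

Together with (8), this proves (b).

By (9), $\operatorname{tr}y=\operatorname{tr}X$. Put $\alpha:=I-(A+A^\top)/2$, $\beta:=I-(B+B^\top)/2$, and $Q:=AA^\top$. Then (c) follows from

$$2\alpha-(I-Q)=(I-A)(I-A)^\top,\qquad2\beta-Q=(I-B)(I-B)^\top.\qquad\square$$

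On the orthant, $\|\Phi(a,b)\|$ is bounded by a multiple of $\|V[a,b]\|$ for $a,b\in K$. This is false already in $\mathbb S^2$. Take $V=\Phi'(\operatorname{diag}(1,0),\operatorname{diag}(0,1))$ and

$$a=\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad b=\begin{pmatrix}t^2/2&-t\\-t&2\end{pmatrix}.$$

Then $V[a,b]=O(t^2)$, whereas $a\circ b$ and $\Phi(a,b)$ are of order $t$. The following substitute loses a square root. Its factor $\|a\|$ will later compensate for this loss.

**Lemma 3.3.** *For every generalized Jacobian $V$ of $\Phi$, taken at any point,*

$$\|\Phi(a,b)\|^2\le64\,\|a\|\operatorname{tr}V[a,b]\qquad\text{for all }a,b\in K.$$

*Proof.* Let $P$ be the spectral projector of $a-b$ for the positive eigenvalues. Put $P':=I-P$ and $w:=a-P(a-b)$. As in Helstrom's analysis of quantum hypothesis tests [11], we use that $P$ maximizes $\langle Q,a-b\rangle$ over $0\preceq Q\preceq I$. By Lemma 3.2(c),

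$$2\operatorname{tr}V[a,b]\ge\operatorname{tr}a-\langle Q,a-b\rangle\ge\langle P',a\rangle+\langle P,b\rangle.$$

We have $wP'=aP'$ and $0\preceq PwP=PbP\preceq PaP$. Therefore,

$$\|w\|^2\le2\|aP'\|^2+\|PbP\|^2\le2\|a\|\big(\langle P',a\rangle+\langle P,b\rangle\big)\le4\|a\|\operatorname{tr}V[a,b].$$

The matrices $a-w$ and $b-w$ are the positive and negative parts of $a-b$, so they are complementary. Lemma 3.2(a) gives $\|\Phi(a,b)\|\le4\|w\|$. □

Sun and Sun [15] proved the strong semismoothness of $\Phi$ by means of the singular values of $[s\ \,u]$. We use the same device to obtain an explicit modulus at complementary pairs.

**Lemma 3.4.** *Let $\Phi(\bar s,\bar u)=0$, and let $\tau>0$ be a lower bound for the positive eigenvalues of $\bar s+\bar u$. If $\rho:=\|(s,u)-(\bar s,\bar u)\|<\tau/2$ and $V\in\partial\Phi(s,u)$, then*

$$\|V[\bar s,\bar u]\|\le C_m\,\rho^2/\tau,$$

*where $C_m$ depends only on $m$.*

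*Proof.* Again, we may assume $c\succ0$. Put $E:=V[\bar s,\bar u]$ and $\bar c:=\bar s+\bar u$. Parts (a) and (b) of Lemma 3.2 give $\|c\circ E\|=O(\rho^2)$.

The eigenvalues of $c$ and $\bar c$ are the singular values of $Z:=[s\ \,u]^\top$ and $\bar Z:=[\bar s\ \,\bar u]^\top$, respectively. So each eigenvalue of $c$ is either at most $\rho$ or larger than $\tau/2$. Let $P$ be the spectral projector for the first group. By (7), $\|E-PEP\|=O(\rho^2/\tau)$.

The matrix $W:=c^{-1}Z^\top$ has orthonormal rows, and $WZ=c$. By (9),

$$\|PEP\|\le\|P\bar cP\|+\sqrt2\,\|PW\bar ZP\|.$$

From $\|ZP\|_2=\|PWZ\|_2=\|cP\|_2\le\rho$, we obtain

$$\|\bar cP\|_2=\|\bar ZP\|_2\le2\rho,\qquad\|PW\bar Z\|_2\le2\rho.$$

Now insert $\bar c=\bar c\,\bar c^\dagger\bar c$ and $\bar Z=\bar Z\bar Z^\dagger\bar Z$. Both pseudoinverses have spectral norm at most $1/\tau$. Hence, $P\bar cP$ and $PW\bar ZP$ have spectral norm at most $4\rho^2/\tau$. □

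## 4. Local convergence

### 4.1. Analysis of one step

In this subsection, $z\in\Omega\setminus\mathcal Z$ is sufficiently close to $z^*$. Constants in $O(\cdot)$ depend neither on $z$ nor on the choice of $V$. Let $\sigma$ be the smallest positive eigenvalue of $s^*$, with $\sigma:=1$ if $s^*=0$.

Since $\mathcal L$ is affine in $u$, Taylor's formula shows that the first two blocks of $R(\Delta)$ and of $T(z+\Delta)$ differ by

$$O(\|\Delta_x\|\,\|\Delta\|)\tag{10}$$

for bounded $\Delta$. This is [2, Lemma 3.1(a),(b)], which does not involve the cone.

Under both rules, $V\in\partial\Phi(\tilde s,\tilde u)$ for a pair with

$$\|(\tilde s,\tilde u)-(s,u)\|=O(d).\tag{11}$$

For Rule A, take $(s,u)$ itself. For Rule B, each eigenvalue of $s$ is at most $d$ or at least $\sigma/2$, and $d\le\sqrt r<\sigma/2$ by (6). Thus, $\|Ps\|=O(d)$. Moreover, (7) gives $\|u-PuP\|=O(\|s\circ u\|)=O(d)$.

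The first theorem shows that the linearized residual controls the new distance without any square root.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $V$ be given by Rule A or B. If $z^+=z+\Delta\in\Omega$ is also sufficiently close to $z^*$, then*

$$d^+:=\operatorname{dist}[z^+,\mathcal Z]=O\big(\|R(\Delta)\|+d\|\Delta\|+d^2\big).$$

*Proof.* Put $\eta:=\|R(\Delta)\|+(d+d^+)(d+\|\Delta\|)$. By (6), $\|(\Delta_x,\Delta_s)\|\le d+d^+$. So the first two blocks of $T(z^+)$ are $O(\eta)$ by (10).

Apply Lemma 3.2(b) at $(\tilde s,\tilde u)$ to the pair $(s^+,u^+)$. By (11), we have $\phi=O(d)$, $\delta_s=O(d+d^+)$, and $\delta_s,\delta_u=O(d+\|\Delta\|)$. Hence, $\|s^+\circ u^+\|=O(\eta)$.

Let $P_+$ be the spectral projector of $s^+$ for the eigenvalues below $\sigma/2$. Put $a:=P_+s^+$ and $b:=P_+u^+P_+$. By (6) and (7),

$$\|a\|=O(d^+),\qquad\|u^+-b\|=O(\eta).$$

Since $a\preceq s^+$, parts (c) and (a) of Lemma 3.2 yield

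$$\operatorname{tr}V[a,b]\le\operatorname{tr}V[s^+,b]=\operatorname{tr}V[s^+,u^+]+O(\eta)=O(\eta).$$

The range of $s^+-a\succeq0$ is orthogonal to the ranges of $a$ and $b$, so $\Phi(s^+,b)=\Phi(a,b)$. Now, Assumption 2 and Lemma 3.3 give

$$\omega d^+\le\|T(z^+)\|\le\|\Phi(a,b)\|+O(\eta)=O\big(\sqrt{d^+\eta}+\eta\big).$$

This implies $d^+=O(\eta)$. Since $d+\|\Delta\|$ is small, the term $d^+(d+\|\Delta\|)$ in $\eta$ can be absorbed into the left-hand side. □

We distinguish three cases, each with an exponent $\gamma$.

| Case | Rule | Additional requirement | $\gamma$ |
|---|---|---|---|
| (i) | A | $u^*\in\operatorname{ri}\mathcal U$ | $1$ |
| (ii) | A | Assumption 3 | $1/(2^{q+1}-1)$ |
| (iii) | B | none | $1$ |

As in [2,13], the subproblem will be estimated by means of a suitable feasible point.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. In each of the cases (i)–(iii), there is $v\in\mathcal U$, depending on $z$, with*

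$$\|v-u\|=O(d^\gamma),\qquad\|V[s^*,v]\|=O(d^{1+\gamma}).$$

*Proof.* (i) Take $v:=u^\perp$. Since $u^*\in\operatorname{ri}\mathcal U$, it is a proper convex combination of $v$ and another multiplier. Thus, $\operatorname{rank}v\le\operatorname{rank}u^*$. As $v$ is close to $u^*$, the positive eigenvalues of $v$, and hence those of $s^*+v$, are bounded away from zero. Lemma 3.4 gives the claim.

(ii) For $i=0,\dots,q+1$, put $\rho_i:=d^{\,1-(2^i-1)\gamma}$. Then $d=\rho_0<\dots<\rho_{q+1}=1$. For $i\le q$, we have

$$\rho_i\le\rho_i/\rho_{i+1}\le d^\gamma,\qquad\rho_i^2/\rho_{i+1}=d^{1+\gamma}.$$

One of the $q+1$ intervals $(\rho_i,\rho_{i+1}]$ contains no eigenvalue of $u^\perp$. Fix this $i$, and let $j$ be the number of eigenvalues of $u^\perp$ above $\rho_i$, counted with multiplicity. Then $j\ge\operatorname{rank}u^*$, because $\rho_i$ is small.

Assumption 3 provides $v\in\mathcal U_j$ with $\|v-u^\perp\|=O(\rho_i)$; for $j=m$, take $v:=u^\perp$. By Weyl's inequality, $j$ eigenvalues of $v$ are at least $\rho_{i+1}/2$, and the others vanish. Lemma 3.4 applies with $\rho=O(\rho_i)$ and $\tau:=\min\{\sigma,\frac12\}\rho_{i+1}$. It yields $\|V[s^*,v]\|=O(d^{1+\gamma})$.

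(iii) Take $v:=u^\perp$, and put $E:=V[s^*,v]$ and $c:=\tilde s+\tilde u$. By Lemma 3.2(b) and (11), $\|c\circ E\|=O(d^2)$. The projector $P$ in (5) commutes with $c$, and $c\succeq\frac\sigma2(I-P)$. So $\|E-PEP\|=O(d^2)$ by (7).

By (3), $c\circ E=\tilde u\circ s^*+\tilde s\circ v$. Multiplying by $P$ on both sides gives $\tilde u\circ(PEP)=\tilde u\circ(Ps^*P)$. Since $\tilde u$ is positive definite on the range of $P$, we obtain $PEP=Ps^*P$. Finally, $s^*\preceq(s^*)^2/\sigma$ implies $\|Ps^*P\|\le\|s^*P\|^2/\sigma=O(d^2)$. □

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. In each of the cases (i)–(iii),*

$$\|\Delta(z)\|=O(d^\gamma),\qquad\operatorname{dist}[z+\Delta(z),\mathcal Z]=O(d^{1+\gamma}).$$

*Proof.* Let $\Delta:=\Delta(z)$ and $\Delta^\diamond:=(x^*,s^*,v)-z$, with $v$ from Theorem 4.2. Denote their $(x,s)$-parts by $p$ and $p^\diamond$. By (6), (10), and Theorem 4.2, $\|p^\diamond\|\le d$ and $\|R(\Delta^\diamond)\|=O(d^{1+\gamma})$.

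Put $\psi:=(\|R(\Delta)\|^2+r^2\|\Delta_u\|^2)^{1/2}$. Since $\Delta^\diamond$ is feasible for (4),

$$\psi^2+r\|p\|^2\le r\|p^\diamond\|^2+O(d^{2+2\gamma}).\tag{12}$$

In particular, $\|\Delta\|^2=O(d+d^{2\gamma})$, so Theorem 4.1 applies. With $\|p\|\le d+d^+$ and $d\|\Delta_u\|=O(\psi)$, it gives $d^+=O(\psi+d^2)$.

By (6), $\|p^\diamond-p\|\le d^+$, and therefore

$$\|p^\diamond\|^2-\|p\|^2\le2\langle p^\diamond,p^\diamond-p\rangle\le2dd^+.$$

Inserting this into (12) yields $\psi^2=O(d^2\psi+d^{2+2\gamma})$. Hence, $\psi=O(d^{1+\gamma})$. It follows that $d^+=O(d^{1+\gamma})$, $\|\Delta_u\|=O(d^\gamma)$, and $\|p\|=O(d)$. □

### 4.2. The algorithm and its convergence

Given $z^0\in\Omega$, the algorithm computes

$$z^{k+1}:=z^k+\Delta(z^k)\tag{13}$$

as long as $z^k\notin\mathcal Z$. If it reaches $\mathcal Z$, the sequence is continued as a constant.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold. In each of the cases (i)–(iii), there is $\epsilon>0$ such that every sequence (13) with $z^0\in\Omega\cap B(z^*,\epsilon)$ converges to some $\hat z=(x^*,s^*,\hat u)\in\mathcal Z$. The distances $\operatorname{dist}[z^k,\mathcal Z]$ tend to zero with Q-order at least $1+\gamma$. In cases (i) and (iii), $\{z^k\}$ converges to $\hat z$ Q-quadratically.*

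*Proof.* Choose $C,\varrho>0$ with $C\varrho^\gamma\le\frac12$ so that, on $\Omega\cap B(z^*,\varrho)$, Assumption 1 applies and the estimates of Theorem 4.3 hold with constant $C$. Put $C':=C/(1-2^{-\gamma})$, and choose $\epsilon$ with $\epsilon+C'\epsilon^\gamma\le\varrho$.

Let $d_k:=\operatorname{dist}[z^k,\mathcal Z]$. By induction, all iterates stay in $B(z^*,\varrho)$ and satisfy

$$d_{k+1}\le Cd_k^{1+\gamma}\le d_k/2,\qquad\|z^{k+1}-z^k\|\le Cd_k^\gamma.$$

So the sequence converges to a solution $\hat z$ in this ball, and $\|z^k-\hat z\|\le C'd_k^\gamma$. For $\gamma=1$, we obtain $\|z^{k+1}-\hat z\|\le C'Cd_k^2\le C'C\|z^k-\hat z\|^2$. □

## 5. Linear convergence at boundary multipliers

We now show that Assumption 3 cannot be dropped in case (ii). In both examples, $f$ is quadratic and $g$ is linear. The first two blocks of $R(\Delta)$ therefore equal those of $T(z+\Delta)$.

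**Lemma 5.1.** *Let $g$ be linear and injective, $x^*=0$, and $\hat u\succ0$ for some $\hat u\in\mathcal U$. Then Assumptions 1 and 2 hold for every $u^*\in\mathcal U$.*

*Proof.* Let $z\in\Omega$ be near $z^*$. We have $\langle\hat u-u^*,g(x)\rangle=0$, and $\langle s,u\rangle=O(r)$ by (8). Thus,

$$\operatorname{eig}_m(\hat u)\|s\|\le\langle\hat u,s\rangle=\langle u^*,s\rangle+O(r)\le\|u-u^*\|\|s\|+O(r).$$

Hence, $s$, $x$, and $\mathcal L(0,u)$ are $O(r)$. This gives Assumption 1 and some $u'=u+O(r)$ with $\mathcal L(0,u')=0$. For a suitable $\theta=O(r)$, the matrix $(1-\theta)u'+\theta\hat u$ is positive semidefinite and so belongs to $\mathcal U$. This proves Assumption 2. □

In each example, we construct a set $\mathcal W$ that the iteration cannot leave. It surrounds a curve $\bar z(t)$ of approximate solutions, described by

$$\xi:=(1,t)^\top,\qquad\zeta:=(-t,1)^\top,\qquad0<t<t_0.$$

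We first fix a large $M$, then a small $\kappa\le M^{-2}$, and last a small $t_0\le\kappa$. From now on, constants in $O(\cdot)$ are independent of these parameters. The symbol $o(\cdot)$ refers to $t\to0$ for fixed $M$ and $\kappa$.

### 5.1. The cones for which the two assumptions suffice

We use the Peirce decomposition of $\mathbb V$ with respect to a Jordan frame $c_1,\dots,c_q$ [8, Chapter IV]. If all off-diagonal Peirce spaces vanish, then the elements of $\mathbb V$ commute and $K$ is polyhedral. Otherwise, $K$ is not polyhedral, and after renumbering there is $J\in\mathbb V$ with $J^2=c_1+c_2$ and $c_1\circ J=c_2\circ J=J/2$.

In the latter case, $K$ is a Lorentz cone if $q=2$. If $q\ge3$, then $c_1,c_2,J$, and $I-c_1-c_2$ span a subalgebra $\mathbb V_0\cong\mathbb S^2\times\mathbb R$. We write its elements as $s=(S,s_3)$ and $u=(U,u_3)$. Then $\|s\|^2=m_1\|S\|^2+m_2s_3^2$ with fixed positive integers $m_1,m_2$.

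**Theorem 5.2.** *Let $K$ be neither polyhedral nor a Lorentz cone, and let $\vartheta\in(0,1)$. There is a system (1) satisfying Assumptions 1 and 2 with the following property. From starting points arbitrarily close to $z^*$, Rule A with*

$$V=\lim_{\varepsilon\downarrow0}\Phi'(s+\varepsilon I,u+\varepsilon I)$$

*generates sequences $z^k\to z^*$ with $\|x^{k+1}-x^*\|\ge\vartheta\|x^k-x^*\|>0$ for all $k$.*

*Proof.* For $x\in\mathbb R^2$, let

$$f(x):=-\tfrac12x_1^2-x_2,\qquad g(x):=\big(\operatorname{diag}(x_2,\kappa x_1)/m_1,\,-x_1/m_2\big)\in\mathbb V_0.$$

For $u\in\mathbb V_0$, we have $\mathcal L(x,u)=(\kappa U_{22}-u_3-x_1,\ U_{11}-1)$. Take $x^*=0$ and $u^*=(\operatorname{diag}(1,0),0)$. Lemma 5.1 applies with $\hat u=(I,\kappa)$.

Define $\bar z(t)$ by

$$\bar x:=(\kappa t^2,0),\qquad\bar s:=(0,\kappa t^2/m_2),\qquad\bar u:=(\xi\xi^\top,0).$$

Let $\mathcal W$ consist of all $z\in\Omega$ with $s,u\in\mathbb V_0$ such that, for some $t\in(0,t_0)$,

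$$x_2=0,\qquad S=0,\qquad U=U_{11}\xi\xi^\top,\qquad\|z-\bar z(t)\|\le M\kappa^2t^2.$$

Fix $z\in\mathcal W$, and let $z^+:=z+\Delta(z)$.

1\) *The subproblem.* Since $s$ and $u$ commute, (3) shows that the limit $V$ exists. The orthogonal projection $\Pi$ onto $\mathbb V_0$ commutes with $V$, because Jordan multiplication by an element of $\mathbb V_0$ is self-adjoint and leaves $\mathbb V_0$ invariant. Moreover, $\Pi K\subseteq K$, since $K\cap\mathbb V_0$ is self-dual in $\mathbb V_0$. Applying $\Pi$ to $s^+$ and $u^+$ thus preserves feasibility and does not increase $\Psi$. By uniqueness, $s^+,u^+\in\mathbb V_0$.

In the normalized basis $\xi,\zeta$, the matrix block of $V[s^+,u^+]$ agrees with $S^+$, except that its last diagonal entry is

$$\beta_t\,\zeta^\top(S^++U^+)\zeta,\qquad\beta_t:=\frac{1-1/\sqrt2}{1+t^2}.$$

The scalar block is $\alpha_3s_3^++\beta_3u_3^+$, where $0\le\alpha_3\le u_3^2/(2s_3^2)=O(\kappa)$ and $\beta_3\ge\frac12$.

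2\) *Residual estimates.* At $\Delta=\bar z(t)-z$, we have $R(\Delta)=O(\kappa^2t^2)$, and the regularization terms are $o(t^4)$. Hence, $R(\Delta(z))=O(\kappa^2t^2)$. So each of

$$\ell:=\kappa U_{22}^+-u_3^+-x_1^+,\qquad U_{11}^+-1,\qquad s_3^+-x_1^+/m_2,\qquad u_3^+,\qquad\zeta^\top U^+\zeta\tag{14}$$

is $O(\kappa^2t^2)$. Since $U^+\succeq0$,

$$\big|(U_{22}^+)^{1/2}-t(U_{11}^+)^{1/2}\big|\le(\zeta^\top U^+\zeta)^{1/2}=O(\kappa t).$$

Thus, $U^+_{22}=t^2(1+O(\kappa))$, $x_1^+=\kappa t^2(1+O(\kappa))>0$, and $s_3^+>0$. Because $x_1^+>0$, replacing $(x_2^+,S^+)$ by zero increases no term of $\Psi$. Therefore, $x_2^+=0$ and $S^+=0$.

3\) *Optimality conditions.* The derivative of $\Psi$ with respect to $(x_1^+,s_3^+)$ in the direction $(1,1/m_2)$ vanishes. This gives

$$\ell=\frac{\kappa^2x_1^+}{m_1}+\alpha_3(\alpha_3s_3^++\beta_3u_3^+)+o(t^2)\ge\frac{\kappa^3t^2}{2m_1}.$$

Half the gradient of $\Psi$ with respect to $U^+$ is

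$$Y=\operatorname{diag}(U_{11}^+-1,\kappa\ell)+m_1\beta_t^2(\zeta^\top U^+\zeta)\,\zeta\zeta^\top+m_1r^2(U^+-U),$$

and optimality requires $YU^+=0$. Since $r=O(t^2)$, we have $Y_{22}>0$. So $U^+$ is singular, that is, $U^+=U_{11}^+(1,t_+)^\top(1,t_+)$ for some $t_+$.

Now $\zeta^\top U^+\zeta=U_{11}^+(t_+-t)^2$, and (14) yields

$$t_+=t(1+O(\kappa)),\qquad\|z^+-\bar z(t_+)\|=O(\kappa^2t_+^2).\tag{15}$$

The second component of $Y(1,t_+)^\top=0$ reads

$$m_1\beta_t^2U_{11}^+(t-t_+)^3=\kappa\ell t_++O(t^5)\ge\frac{\kappa^4t^3}{4m_1}.$$

Hence, $t_+\le\theta t$ for some $\theta<1$ independent of $z$.

Choose $M$ larger than the constant in the second estimate of (15). Then $z^+\in\mathcal W$, and every sequence started in $\mathcal W$ converges to $z^*$. Finally, $\|x^+\|/\|x\|=1+O(M\kappa)\ge\vartheta$ for small $\kappa$. □

For $\mathbb V=\mathbb S^2\times\mathbb R$, the obstruction is easy to see. The multiplier $(\xi\xi^\top,\kappa t^2)$ has the small eigenvalue $\kappa t^2$. The only multiplier of lower rank is $u^*$, whose distance from it is of order $t$.

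**Corollary 5.3.** *The following are equivalent.*

(a) *$K$ is polyhedral or a Lorentz cone.*

(b) *For every system (1) over $K$ and every solution $z^*$ satisfying Assumptions 1 and 2, all sequences generated with Rule A from points of $\Omega$ sufficiently close to $z^*$ satisfy $\operatorname{dist}[z^k,\mathcal Z]\to0$ Q-superlinearly.*

*Proof.* Proposition 3.1 and Theorem 4.4 show that (a) implies (b). If (a) fails, Theorem 5.2 gives sequences with $\operatorname{dist}[z^k,\mathcal Z]\ge\vartheta^k\|x^0-x^*\|>0$ for all $k$. □

### 5.2. An example in which no generalized Jacobian helps

Theorem 5.2 uses one particular element of $\partial\Phi$. With two more scalar constraints, the choice becomes irrelevant. Let $\mathbb V=\mathbb S^2\times\mathbb R^3\subset\mathbb S^5$, and write $s=(S,s_3,s_4,s_5)$ and $u=(U,u_3,u_4,u_5)$. For $x\in\mathbb R^4$ and $\Sigma:=x_1+\dots+x_4$, consider

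$$\begin{aligned}f(x)&:=\kappa\Sigma+\tfrac12x_1^2+(x_3-x_4)(x_1-x_2)-\tfrac32(x_3^2+x_4^2),\\ g(x)&:=-\operatorname{diag}(\kappa\Sigma,x_1,x_2,x_3,x_4).\end{aligned}\tag{16}$$

Slater's condition holds, and $x^*=0$ is a strict local minimizer. We take $u^*=\operatorname{diag}(1,0,0,0,0)$. Lemma 5.1 with $\hat u=\frac12\operatorname{diag}(1,\kappa,\kappa,\kappa,\kappa)$ gives Assumptions 1 and 2.

If (16) is read as a problem with five scalar inequalities, the method has order at least $3/2$ by [2]. Admitting one off-diagonal entry destroys this.

**Theorem 5.4.** *Let $\vartheta\in(0,1)$, and let $\kappa>0$ in (16) be sufficiently small. There is a set $\mathcal W$, open in $\Omega$ and with $z^*$ in its closure, such that every sequence generated with Rule A from $z^0\in\mathcal W$ converges to $z^*$ and satisfies $\|x^{k+1}\|\ge\vartheta\|x^k\|>0$ for all $k$.*

*Proof.* With $w:=\kappa(1-U_{11})$, the components of $\mathcal L$ are

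$$\begin{aligned}\mathcal L_1&=w+x_1+x_3-x_4-U_{22},&\mathcal L_2&=w-x_3+x_4-u_3,\\ \mathcal L_3&=w+x_1-x_2-3x_3-u_4,&\mathcal L_4&=w-x_1+x_2-3x_4-u_5.\end{aligned}$$

Define $\bar z(t)$ by

$$\bar x:=t^2(1,1,0,0),\qquad\bar s:=t^2(\zeta\zeta^\top,1,0,0),\qquad\bar u:=(\xi\xi^\top,0,0,0).$$

Let $\mathcal W$ be the set of all $z\in\Omega$ with

$$t:=U_{12}/U_{11}\in(0,t_0),\qquad|U_{11}-1|<Mt^2,\qquad\|z/U_{11}-\bar z(t)\|<M\kappa t^2.$$

Fix $z\in\mathcal W$ and $V\in\partial\Phi(s,u)$. Put $z^+:=z+\Delta(z)$ and $R:=R(\Delta(z))$. Note that $r=O(Mt^2)$.

1\) *The residual.* The pair $(\bar s,\bar u)$ is complementary, and $\partial\Phi$ is invariant under positive scaling of its argument. Lemma 3.4 with $\tau=t^2$ gives $V[\bar s,\bar u]=O(M^2\kappa^2t^2)=O(\kappa t^2)$. Moreover, $\mathcal L(\bar x,\bar u)=0$ and $g(\bar x)+\bar s=O(\kappa t^2)$. The regularization terms at $\Delta=\bar z(t)-z$ are $o(t^4)$. Therefore, $R=O(\kappa t^2)$.

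2\) *The linearization.* The map $V$ acts blockwise. Let $V_1$ be its matrix block. Apply Lemma 3.4 in $\mathbb S^2$, with $\tau=1$, to the pairs $(0,pp^\top)$ for $p=\xi$ and $p=\xi+t^2\zeta$. By subtraction and Lemma 3.2(a), we obtain

$$V_1[0,\xi\xi^\top]=O(t^4),\qquad V_1[0,\xi\zeta^\top+\zeta\xi^\top]=O(t^2).\tag{17}$$

Let $\alpha,\beta\succeq0$ belong to $V_1$ as in Lemma 3.2(c). The bound on $V[\bar s,\bar u]$ gives $\zeta^\top\alpha\zeta=O(\kappa)$. Since $\alpha+\beta\succeq I/2$, we get $\zeta^\top\beta\zeta\ge\frac13$. The same argument in the first scalar block, together with $R=O(\kappa t^2)$, shows $u_3^+=O(\kappa t^2)$.

By (17), $\xi^\top\beta\xi=O(t^4)$, and so $\xi^\top\beta\zeta=O(t^2)$. Thus, $\beta\zeta$ is parallel to $(-t',1)^\top$ for some $t'=t+O(t^2)$. From $\beta\succeq\beta\zeta\zeta^\top\beta/(\zeta^\top\beta\zeta)$ and $\langle\beta,U^+\rangle\le\operatorname{tr}V_1[S^+,U^+]$, it follows that

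$$U_{22}^+-2t'U_{12}^++t'^2U_{11}^+=O(\kappa t^2).\tag{18}$$

3\) *The new point.* We have the identity

$$2\mathcal L_2-\mathcal L_3-\mathcal L_4=x_3+5x_4+u_4+u_5-2u_3.$$

At $z^+$, the left-hand side and $u_3^+$ are $O(\kappa t^2)$. Moreover, $u_4^+,u_5^+\ge0$ and $x_3^+,x_4^+\ge-O(\kappa t^2)$. So these four numbers are $O(\kappa t^2)$. By $\mathcal L_2$, $\mathcal L_3$, and $\mathcal L_1$, the same bound holds for $w^+$, $x_1^+-x_2^+$, and $x_1^+-U_{22}^+$. In particular, $U_{11}^+=1+O(t^2)$.

With $t_+:=U_{12}^+/U_{11}^+$, the left-hand side of (18) is the sum of the nonnegative terms $U_{11}^+(t_+-t')^2$ and $U_{22}^+-U_{11}^+t_+^2$. Using also $s^+=-g(x^+)+O(\kappa t^2)$, we obtain

$$t_+=t(1+O(\sqrt\kappa)),\qquad U_{11}^+-1=O(t_+^2),\qquad\|z^+/U_{11}^+-\bar z(t_+)\|=O(\kappa t_+^2).$$

Choose $M$ larger than the last two constants. For small $\kappa$, we then have $\|x^+\|/\|x\|=1+O(\sqrt\kappa)\ge\vartheta$. It remains to find $\theta<1$, independent of $z$ and $V$, with $t_+<\theta t$. This gives $z^+\in\mathcal W$ and convergence to $z^*$.

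4\) *Decrease of $t$.* We have $d^+\ge\|x^+\|\ge t^2$, whereas $d\|\Delta(z)\|+d^2=o(t^2)$. Theorem 4.1 thus gives $\|R\|\ge\omega_\kappa t^2$, where $\omega_\kappa>0$ depends only on $\kappa$.

Let $\theta\in(\frac34,1)$, and suppose that $t_+\ge\theta t$. Define $z'$ as $z^*+\theta^2(z^+-z^*)$, but with the off-diagonal entry of the multiplier replaced by

$$U_{12}':=\theta^2t_++\tfrac12(1-\theta^2)t-2(1-\theta)^2t.$$

Then $0\le U_{12}'\le\theta t_+-\frac12(1-\theta)^2t$, while $(U_{11}'U_{22}')^{1/2}\ge\theta t_+-O(t^3)$. Hence, $z'\in\Omega$ if $t_0$ is small in dependence on $\theta$.

The first two blocks of $T$ are affine, vanish at $z^*$, and do not involve $U_{12}$. Therefore, $R(z'-z)$ differs from $\theta^2R$ only by $V_1[0,D]$, where $D:=U'-\theta^2U^+$. We have

$$D_{11}=1-\theta^2,\qquad D_{22}=0,\qquad D_{12}=\tfrac12(1-\theta^2)t-2(1-\theta)^2t+O(t^3).$$

Thus, $\zeta^\top D\zeta=4(1-\theta)^2t^2+O(t^4)$ and $\xi^\top D\zeta=O(t)$. Expanding $D$ in the basis $\xi,\zeta$ and using (17) gives $\|V_1[0,D]\|\le12(1-\theta)^2t^2+O(t^3)$. The regularization terms at $z'-z$ are $o(t^4)$. Optimality of $z^+$ now implies

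$$\|R\|\le\theta^2\|R\|+12(1-\theta)^2t^2+o(t^2).$$

If $\theta$ is chosen with $24(1-\theta)\le\omega_\kappa$, this contradicts $\|R\|\ge\omega_\kappa t^2$ for small $t_0$. □

## 6. Final remarks

The examples show that, on nonpolyhedral cones, the speed of the unchanged method depends on the geometry of the multipliers of low rank, which the error bound does not control. Rule B removes this dependence and converges locally Q-quadratically on both examples.

Three points are not settled here. The order $1+1/(2^{q+1}-1)$ in case (ii), which is $8/7$ for Lorentz cones, is not claimed to be optimal; for the orthant, [2] gives $3/2$. For cones smaller than that of Theorem 5.4, we have not decided whether some special choice within Rule A avoids slow convergence. Finally, our proofs use a matrix representation, so they do not cover symmetric cones with an exceptional 27-dimensional factor.
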